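# Risk minimising stopping of SPDEs and reflected backward SPDEs: the sharp order of the gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Øksendal, Sulem and Zhang stated that the risk minimising stopping problem for a backward SPDE on $\mathbb R^d$ is solved by the corresponding reflected equation. We show that this identity is false in general, and we determine how nearly it can hold. We consider smooth, compactly supported, deterministic obstacles $F$ and drivers $g(Z)$ with $g(0)=0$. If $g$ is $\kappa$-Lipschitz, the worst gap between the two values over obstacles with $|\partial_tF+\frac12\Delta F|\le1$ is at least an absolute constant times $\kappa^{-2}\min\{d,\log(1+\kappa^2T)\}$, where $T$ is the horizon. For $g(z)=\kappa|z|$ we prove a matching upper bound, uniformly in $d$, $\kappa$ and $T$. For a general convex driver, with the risk defined by duality, the identity holds for all these obstacles if and only if the driver is superquadratic.

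**Keywords:** Reflected backward SPDEs, optimal stopping of SPDEs, risk minimising stopping, signalling, superquadratic drivers.

**MSC(2020):** Primary 60H15, 60G40. Secondary 93E20, 35R60.

## 1 Introduction

Consider a market whose participants are spread over $\mathbb R^d$ and which must be closed, for all of them at once, at some time $\sigma\le T$. The participant at $x$ then receives $F(\sigma,x)$. Following Øksendal, Sulem and Zhang [ØSZ], we measure the risk of this position by $-Y^\sigma(0,x)$, where $Y=Y^\sigma$ solves the backward SPDE

$$
\begin{aligned}
dY(t,x)&=-\big[\tfrac12\Delta Y(t,x)+g(Z(t,x))\big]dt+Z(t,x)\,dB_t,\qquad 0<t<\sigma,\\
Y(\sigma,x)&=F(\sigma,x).
\end{aligned}\tag{1.1}
$$

Here $B$ is an $m$-dimensional Brownian motion, and $\sigma$ belongs to the set $\mathcal S$ of $[0,T]$-valued stopping times of its augmented filtration. The *risk minimising stopping problem* is to find

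$$v_g(x)=\sup_{\sigma\in\mathcal S}Y^\sigma(0,x).\tag{1.2}$$

The associated reflected backward SPDE is

$$
\begin{aligned}
&du=-\big[\tfrac12\Delta u+g(Z)\big]dt+Z\,dB_t-\eta(dt,x),\qquad u(T,x)=F(T,x),\\
&u\ge F,\qquad \int_{\mathbb R^d}\int_0^T(u-F)\,\eta(dt,x)\,dx=0,
\end{aligned}\tag{1.3}
$$

with $\eta$ non-decreasing in $t$. Theorem 5.1 of [ØSZ], which is deduced from Theorem 4.1 there, states for convex $g$ that

$$v_g(x)=u(0,x).\tag{1.4}$$

We show that (1.4) fails in general, and we find how much of it can be saved. Throughout, $F$ is deterministic and belongs to $\mathcal C=C_c^\infty([0,T]\times\mathbb R^d)$, and $g:\mathbb R^m\to\mathbb R$ satisfies $g(0)=0$. For $\kappa>0$, let $\mathcal G_\kappa$ be the set of such drivers with Lipschitz constant at most $\kappa$. Put

$$[F]=\big\|\partial_tF+\tfrac12\Delta F\big\|_\infty,\qquad \Gamma=\frac{\min\{d,\ \log(1+\kappa^2T)\}}{\kappa^2}.$$

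Our main result is that for $g(z)=\kappa|z|$,

$$C^{-1}\Gamma\ \le\ \sup_{F\in\mathcal C,\ [F]\le1}\{u(0,0)-v_g(0)\}\ \le\ C\,\Gamma,\tag{1.5}$$

and that the lower bound holds for every $g\in\mathcal G_\kappa$. Here and below $C$ denotes absolute constants, independent of $d,m,\kappa,T$. In the examples that give the lower bound, $F\ge0$ and $v_g(0)$ can be made an arbitrarily small fraction of $u(0,0)$.

The gap has an explanation in terms of information. The Laplacian describes a Brownian particle that $\sigma$ cannot observe. A convex driver introduces a second agent, who sees the particle and can report on it by giving $B$ a drift. Thus (1.2) is a signalling problem in the sense of Witsenhausen [W].

The link between reflected equations and *fully observed* stopping is well established: see [EKPPQ] for backward SDEs and [CPY, QW] for backward SPDEs. We know of no earlier counterexample to (1.4) and no estimate of the gap. The closest work on the communication problem is [NT, BT], where a stopping time is tracked through noisy observations that no agent controls. The logarithm in (1.5) comes from the balance of delay and false alarms familiar from [S]. The order $d/\kappa^2$ is the one suggested by linear feedback coding [LS, Ch. 16], but those codes use unbounded drifts and are not admissible here. Superquadratic drivers were studied in [DHB], and the short pulses used in Section 5 are borrowed from the theory of capacity per unit cost [V].

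Section 2 derives the signalling formulation and identifies, for Lipschitz drivers, the exceptional cases in which (1.4) holds. Sections 3 and 4 prove the two halves of (1.5). Section 5 treats convex drivers of arbitrary growth.

## 2 Stopping of SPDEs as a signalling problem

Let $W$ be a $d$-dimensional Brownian motion independent of $B$, with semigroup $P_t$ and kernel $p_t$. We write $P_sF(t,x)$ for $(P_sF(t,\cdot))(x)$. Put $X_t=x+W_t$, and let $(\mathcal H_t)$ be the augmented filtration of $(B,W)$.

Let $\Theta$ be the set of bounded, $(\mathcal H_t)$-progressive, $\mathbb R^m$-valued processes, and let $\Theta_\kappa=\{\theta\in\Theta:|\theta|\le\kappa\}$. For $\theta\in\Theta$ define

$$\mathcal E_t=\exp\Big(\int_0^t\theta\,dB-\frac12\int_0^t|\theta|^2ds\Big),\qquad dP^\theta=\mathcal E_T\,dP.$$

Under $P^\theta$, the processes $W$ and $\tilde B=B-\int_0^\cdot\theta\,ds$ are independent $(\mathcal H_t)$-Brownian motions.

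Equation (1.1) is understood in the variational sense in $L^2(\mathbb R^d)$. The next lemma uses standard arguments (see [EPQ, QW]). We write $g^*(\vartheta)=\sup_z\{\vartheta\cdot z-g(z)\}\ge0$.

**Lemma 2.1** *Let $g\in\mathcal G_\kappa$ and $\sigma\in\mathcal S$. Then $Y^\sigma(0,\cdot)$ has a continuous version, and for each $x$ there is $\theta\in\Theta_\kappa$ with $Y^\sigma(0,x)=E^\theta[F(\sigma,X_\sigma)]$. If $g$ is also convex, then*

$$Y^\sigma(0,x)=\sup_{\theta\in\Theta}E^\theta\Big[F(\sigma,X_\sigma)-\int_0^\sigma g^*(\theta_t)\,dt\Big].\tag{2.1}$$

Proof. For $\varphi\in C_c^\infty(\mathbb R^d)$, apply Itô's product rule to $\langle Y(t),\varphi(\cdot-W_t)\rangle_{L^2}$. The two Laplacian terms cancel. By the stochastic Fubini theorem, for a.e. $x$,

$$F(\sigma,X_\sigma)=Y(0,x)-\int_0^\sigma g(z_t)\,dt+\int_0^\sigma z_t\,dB_t+\int_0^\sigma\zeta_t\,dW_t,$$

where $z_t=Z(t,X_t)$ and $\zeta_t=\nabla Y(t,X_t)$ are square integrable. This Lipschitz backward SDE has a unique solution for every $x$, and the solution depends continuously on $x$. Its initial value is the required version. For every $\theta\in\Theta$ we get

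$$Y^\sigma(0,x)=E^\theta\Big[F(\sigma,X_\sigma)+\int_0^\sigma(g(z_t)-\theta_t\cdot z_t)\,dt\Big].\tag{2.2}$$

For the first formula take $\theta=g(z)z/|z|^2$, with $\theta=0$ where $z=0$. For (2.1), use $g(z)-\theta\cdot z\ge-g^*(\theta)$, with equality for a measurable selection $\theta\in\partial g(z)$. □

In particular, every $g\in\mathcal G_\kappa$ satisfies

$$v_g(x)\le\bar v_\kappa(x):=\sup_{\sigma\in\mathcal S}\ \sup_{\theta\in\Theta_\kappa}E^\theta[F(\sigma,X_\sigma)],\tag{2.3}$$

with equality for $g(z)=\kappa|z|$.

We will use Brownian scaling in the following form. The obstacle $F_\varepsilon(t,x)=\varepsilon F(t/\varepsilon,x/\sqrt\varepsilon)$ has $[F_\varepsilon]=[F]$. The values $u$ and $\bar v$ for the data $(F_\varepsilon,T,\kappa,x)$ are $\varepsilon$ times those for $(F,T/\varepsilon,\kappa\sqrt\varepsilon,x/\sqrt\varepsilon)$.

Since $F$ is deterministic and $g(0)=0$, equation (1.3) is solved by $Z=0$ and the solution $u$ of the parabolic obstacle problem. Write $f=\partial_tF+\frac12\Delta F$ and $G=u-F\ge0$. The following facts are classical [BL, EKPPQ]:

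- $G$ is continuous.
- $u(0,x)=\max_\tau E[F(\tau,X_\tau)]$, over stopping times $\tau\le T$ of $W$.
- $\eta(dt,x)=\bar\eta(t,x)\,dt$, with $0\le\bar\eta\le f^-1_{\{G=0\}}$.

Consequently

$$G(t,x)=\int_t^TP_{r-t}h(r,x)\,dr,\qquad h:=f+\bar\eta,\qquad |h|\le[F].\tag{2.4}$$

Put $G_t=G(t,X_t)$, and define the *loss process*

$$\Lambda_t=G_t+\int_0^t\bar\eta(s,X_s)\,ds\ \ge0.$$

Both $G_t+\int_0^th(s,X_s)\,ds$ and $F(t,X_t)+\Lambda_t$ are bounded martingales in the filtration of $W$. They are stochastic integrals with respect to $W$, so they remain martingales under each $P^\theta$. Hence, for every $(\mathcal H_t)$-stopping time $\sigma\le T$,

$$u(0,x)-E^\theta[F(\sigma,X_\sigma)]=E^\theta[\Lambda_\sigma].\tag{2.5}$$

This gives $v_g(x)\le u(0,x)$. Equality is exceptional.

**Theorem 2.2** *Let $F\in\mathcal C$, $g\in\mathcal G_\kappa$ and $x\in\mathbb R^d$. Then $v_g(x)=u(0,x)$ if and only if one of the following holds:*

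*(i) $u(0,x)=F(0,x)$;*

*(ii) for some $t\in(0,T]$, $u(t,\cdot)=F(t,\cdot)$ on all of $\mathbb R^d$ and $\bar\eta=0$ a.e. on $(0,t)\times\mathbb R^d$.*

*In particular, if $F\ge0$, $F\not\equiv0$ and $F(0,\cdot)=F(T,\cdot)=0$, then (1.4) fails at every $x$.*

Proof. Since $p_t>0$, (i) or (ii) holds exactly when $E[\Lambda_t]=0$ for some $t\in[0,T]$. In that case $\sigma=t$ gives equality.

Otherwise the continuous function $t\mapsto E[\Lambda_t^{1/2}]$ has a positive minimum $c$. Under $P$, any $\sigma\in\mathcal S$ is independent of $W$. So for $\theta\in\Theta_\kappa$,

$$c^2\le\big(E[\Lambda_\sigma^{1/2}]\big)^2\le E[\mathcal E_T\Lambda_\sigma]\,E[\mathcal E_T^{-1}]\le e^{\kappa^2T}E^\theta[\Lambda_\sigma].$$

By (2.3) and (2.5), $v_g(x)<u(0,x)$.

Under the last hypotheses $u(0,x)>0$, which excludes (i). Suppose (ii) holds. Then $u(t,\cdot)$ has compact support and dominates $P_{s-t}F(s,\cdot)$ for all $s>t$. Thus $F(s,\cdot)=0$ for $s>t$, and $F(t,\cdot)=0$ by continuity or because $t=T$. It follows that $u(0,x)=P_tF(t,x)=0$, a contradiction. □

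**Remark 2.3** The proof of [ØSZ, Theorem 4.1] sets $\int_t^{\hat\tau}P_{s-t}\eta(ds,x)=0$, where $\hat\tau$ is the first contact time at the point $x$. But $P_{s-t}$ also collects the reflection at all other points. Theorem 2.2 with $g=0$ contradicts both Theorem 4.1 and Theorem 5.1 of [ØSZ].

Equation (5.2) of [ØSZ] can also be read with the driver frozen at the $Z$ of (1.3). For our obstacles that reading is the case $g=0$.

**Remark 2.4** If $g\in\mathcal G_\kappa$ is concave, then $g(z)\le\vartheta\cdot z$ for a constant vector $\vartheta$. Under $P^\vartheta$ the processes $B$ and $W$ are still independent. So (2.2) gives $v_g(x)=\max_tP_tF(t,x)$, the same value as for $g=0$.

## 3 A lower bound for the gap

**Theorem 3.1 (Lower bound)** *For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, with the following property. For all $d,m\ge1$ and $\kappa,T>0$, there is $F\in\mathcal C$ with $F\ge0$ and $[F]\le1$ such that*

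$$u(0,0)\ge c_\delta\Gamma\qquad\text{and}\qquad v_g(0)\le\delta\,u(0,0)\quad\text{for all }g\in\mathcal G_\kappa.$$

The obstacle is large only when many coordinates of $X$ lie in a thin periodic set at the same moment. Such moments do occur, but with too little warning to be signalled.

Fix $\delta$. Choose $\alpha>0$ such that $1/\alpha$ is an integer and $2(6\alpha)^\delta\le\delta e^{-2}$. In particular $\alpha<1/6$. Put

$$b=\log\frac3\alpha,\qquad c=\frac1{16\,(b+\log(8/\delta))}<\frac12.$$

Let $J$ be the $\alpha$-neighbourhood of $\frac12+\mathbb Z$. Fix a smooth 1-periodic function $\psi:\mathbb R\to[0,1]$ that vanishes outside $J$ and equals 1 within distance $\alpha/2$ of $\frac12+\mathbb Z$. Put $K=3+\|\psi''\|_\infty$. All these objects depend only on $\delta$.

**Lemma 3.2** *Let $k\in\{1,\dots,d\}$ and $N=e^{bk}$. If $T\ge2N$ and $\kappa^2\le ck$, then there is $F\in\mathcal C$ with*

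$$0\le F\le1,\qquad [F]\le K,\qquad u(0,0)\ge\tfrac12,\qquad \bar v_\kappa(0)\le3\delta.$$

Proof. Note that $N$ is an integer. Define

$$F(t,x)=\chi_1(t)\,\chi_2(x/\rho)\,\frac1k\sum_{i=1}^k\psi(x_i).\tag{3.1}$$

Here $\chi_1,\chi_2$ are smooth with values in $[0,1]$. We take $\chi_1=1$ on $[0,N]$, $\chi_1=0$ on $[N+1,\infty)$ and $|\chi_1'|\le2$. The function $\chi_2$ has compact support and equals 1 near the origin. For large $\rho$ we have $[F]\le K$.

Given the past up to time $n-1$, each coordinate of $X_n$ has density at least $(2\pi)^{-1/2}e^{-1/8}>1/3$ modulo 1. So the conditional probability that $\psi(X_n^i)=1$ for all $i\le k$ is at least $(\alpha/3)^k=1/N$. This event occurs at some integer $n\le N$ with probability at least $1-e^{-1}$. Stopping at the first such $n$ gives $u(0,0)\ge1/2$ for large $\rho$.

Now fix $\sigma\in\mathcal S$ and $\theta\in\Theta_\kappa$. For $0\le n\le N$ put

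$$A=\{F(\sigma,X_\sigma)\ge\delta\},\qquad I_n=\{n\le\sigma<n+1\},\qquad s_n=(n-1)^+.$$

The events $I_n$ cover $A$. On $A$, at least $\delta k$ of the first $k$ coordinates of $X_\sigma$ lie in $J$. Write $Q_n=P(\,\cdot\mid\mathcal H_{s_n})$ and $Q_n^\theta=P^\theta(\,\cdot\mid\mathcal H_{s_n})$.

Under $P$, condition on $\mathcal H_{s_n}$ and on the whole path of $B$. On $I_n$ the coordinates of $X_\sigma$ are then independent Gaussians. They have variance at least 1 if $n\ge1$, and mean zero if $n=0$. (If $\sigma=0$, then $A$ does not occur.)

In both cases their densities are at most 1 on $J$. For $n=0$ this holds because $\operatorname{dist}(0,J)\ge1/4$ and $4/\sqrt{2\pi e}<1$. A unimodal density $p$ satisfies $\sum_{l\in\mathbb Z}p(y+l)\le1+2\max_lp(y+l)$. So each coordinate lies in $J$ with probability at most $6\alpha$, and

$$Q_n(A\cap I_n)\le2^k(6\alpha)^{\delta k}Q_n(I_n)\le\delta e^{-2k}Q_n(I_n).\tag{3.2}$$

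We transfer this estimate to $P^\theta$ by changing measure on $[s_n,n+1]$ only. Let $\ell_n=\log(\mathcal E_{n+1}/\mathcal E_{s_n})$. Under either measure, $\ell_n$ is a martingale increment with quadratic variation at most $2\kappa^2$, plus a term bounded by $\kappa^2\le k/2$. By the exponential martingale inequality, both $Q_n(|\ell_n|>k)$ and $Q_n^\theta(|\ell_n|>k)$ are at most

$$2\exp\Big(-\frac{k^2}{16\kappa^2}\Big)\le\frac2N\Big(\frac\delta8\Big)^k\le\frac\delta{4N}.$$

Since $A\cap I_n$ and $I_n$ belong to $\mathcal H_{n+1}$, it follows that

$$Q_n^\theta(A\cap I_n)\le e^kQ_n(A\cap I_n)+\frac\delta{4N},\qquad Q_n(I_n)\le e^kQ_n^\theta(I_n)+\frac\delta{4N}.$$

Together with (3.2), these give

$$Q_n^\theta(A\cap I_n)\le\delta\,Q_n^\theta(I_n)+\frac\delta{2N}.$$

Take $P^\theta$-expectations and sum over $n$ to get $P^\theta(A)\le2\delta$. Hence $E^\theta[F(\sigma,X_\sigma)]\le3\delta$. □

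**Proof of Theorem 3.1.** Put

$$\lambda=\frac{\log(1+\kappa^2T)}{b+1},\qquad k=\max\{1,\min\{d,\lfloor\lambda\rfloor\}\},\qquad \varepsilon=\min\Big\{\frac{ck}{\kappa^2},\ \frac T2e^{-bk}\Big\}.$$

Then $k\ge\frac12\min\{d,\lambda\}$, so $k/\kappa^2\ge\Gamma/(2b+2)$. If $k=1$, then $Te^{-bk}\ge e^{-b}\Gamma$, because $\Gamma\le T$. If $k\ge2$, then $k\le\lambda$ and $\kappa^2T\ge1$, so

$$\kappa^2Te^{-bk}\ge\tfrac12e^{(b+1)\lambda-b\lambda}\ge k.$$

In both cases $\varepsilon\ge c'\Gamma$, where $c'>0$ depends only on $\delta$.

Apply Lemma 3.2 with horizon $T/\varepsilon$ and Lipschitz constant $\kappa\sqrt\varepsilon$. The obstacle $F_\varepsilon/K$ satisfies $[F_\varepsilon/K]\le1$, and for it

$$u(0,0)\ge\frac{\varepsilon}{2K},\qquad \bar v_\kappa(0)\le6\delta\,u(0,0).$$

Replace $\delta$ by $\delta/6$ and use (2.3). □

## 4 Sharpness of the lower bound

In this section $g(z)=\kappa|z|$. The order $\Gamma$ is achieved by stopping when one coordinate of the noise first reaches a constant level.

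**Theorem 4.1 (Upper bound)** *Let $g(z)=\kappa|z|$. For every $F\in\mathcal C$ and $x\in\mathbb R^d$ there is $\beta\ge0$ such that $\sigma=\inf\{t:B_t^1\ge\beta\}\wedge T$ satisfies*

$$u(0,x)-Y^\sigma(0,x)\le C\,[F]\,\Gamma,$$

*where $C$ is an absolute constant.*

By positive homogeneity we assume $[F]\le1$ for the rest of the section. The proof needs three lemmas. The first describes the signalling scheme. The drift tries to hold $\kappa B^1$ at a distance $a_t$ below the threshold until a chosen time $\tau$, and then pushes it upwards. Put $\hat G_t=G_t+2\kappa^{-2}$.

**Lemma 4.2** *Let $\tau$ be a stopping time of $W$ with $0<\tau\le T$. Let $(a_t)_{t<T}$ be positive, adapted to $W$, and constant on each interval $[t_i,t_{i+1})$ of a finite deterministic partition. Put*

$$\sigma=\inf\{t:\kappa B_t^1\ge a_0\}\wedge T,\qquad M=\sup_{0\le t<\tau}\big\{a_t-\tfrac12\kappa^2(\tau-t)\big\}.$$

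*Then*

$$u(0,x)-Y^\sigma(0,x)\le E[\Lambda_\tau]+e^{-a_0}\hat G_0+2\kappa^2E\Big[\int_0^\tau e^{-a_t}\hat G_t\,dt\Big]+\frac{1+E[M]}{\kappa^2}.\tag{4.1}$$

Proof. Let $R_t=\kappa B_t^1-a_0$. Set $\theta_t^1=\kappa$ if $t\ge\tau$ or $R_t<-a_t$, and $\theta_t^1=-\kappa$ otherwise. The other components of $\theta$ are zero. By (2.1), (2.5) and $|f|\le1$, the left side of (4.1) is at most

$$
\begin{aligned}
E^\theta[\Lambda_\sigma]&\le E^\theta[\Lambda_{\sigma\wedge\tau}]+E^\theta[(\sigma-\tau)^+]\\
&\le E[\Lambda_\tau]+E^\theta[G_\sigma1_{\{\sigma<\tau\}}]+E^\theta[(\sigma-\tau)^+].
\end{aligned}\tag{4.2}
$$

Here and below we use that $W$ has the same law under $P$ and $P^\theta$.

*Early stopping.* Under $P^\theta$ we have $dR=\kappa\theta^1dt+\kappa\,d\tilde B^1$, and $R$ has zero covariation with $G_t$. Since $|h|\le1\le\frac12\kappa^2\hat G$, the drift of $e^R\hat G$ is

$$e^R\big[(\kappa\theta^1+\tfrac12\kappa^2)\hat G-h\big]\le(\kappa\theta^1+\kappa^2)\,e^R\hat G.$$

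For $t<\tau$ the right side vanishes unless $R_t<-a_t$, so it is at most $2\kappa^2e^{-a_t}\hat G_t$. The process $e^R\hat G$ is bounded up to time $\sigma$, and $R_\sigma=0$ on $\{\sigma<\tau\}$. Stopping at $\sigma\wedge\tau$ gives

$$E^\theta[G_\sigma1_{\{\sigma<\tau\}}]\le e^{-a_0}\hat G_0+2\kappa^2E\Big[\int_0^\tau e^{-a_t}\hat G_t\,dt\Big].\tag{4.3}$$

*Late stopping.* After $\tau$ the drift of $R$ is $\kappa^2$. Since $R_\sigma\le0$,

$$\kappa^2E^\theta[(\sigma-\tau)^+]=E^\theta[R_{\sigma\vee\tau}-R_\tau]\le E^\theta[R_\tau^-].\tag{4.4}$$

Let $\ell=\sup\{t<\tau:R_t\ge-a_t\}$; the set contains 0. By continuity of $R$ we have $-R_\ell\le M+\frac12\kappa^2(\tau-\ell)$. On $(\ell,\tau)$ the drift of $R$ is $\kappa^2$. Therefore, pathwise,

$$R_\tau^-\le M+\sup_{0\le t\le\tau}\big\{\kappa(\tilde B_t^1-\tilde B_\tau^1)-\tfrac12\kappa^2(\tau-t)\big\},$$

both terms on the right being non-negative. Under $P^\theta$, $\tau$ is independent of $\tilde B$. Reversing time from $\tau$ shows that the last supremum is stochastically dominated by an exponential variable of mean 1. Thus $E^\theta[R_\tau^-]\le1+E[M]$, and (4.1) follows from (4.2)–(4.4). □

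The second lemma bounds the cost of stopping shortly before a point where $G$ is small.

**Lemma 4.3** *Let $t\ge0$, $j\ge1$, $t+j\le T$ and $G(t+j,z)\le4$. Then for all $y\in\mathbb R^d$,*

$$G(t,y)\le25\,e^D,\qquad\text{where } D=dj+\frac{|y-z|^2}j.$$

Proof. We first show that for all $t'\in[0,T]$ and $s>0$,

$$P_sG(t',z)\le2G(t',z)+8ds.\tag{4.5}$$

Extend $G$ and $h$ by zero after $T$. For $|q|\le s$ put

$$\phi(q)=P_{2s+q}G(t'+2s,z)=\int_{2s}^\infty P_{q+r}h(t'+r,z)\,dr\ \ge0.$$

By (2.4), $|\phi(q)-P_qG(t',z)|\le2s$ for $q\ge0$.

The variance of $|W_1|^2$ is $2d$, so $\|\frac12\Delta p_r\|_1\le\sqrt{2d}/(2r)$. Since $\partial_r^2p_r=\frac12\Delta p_{r/2}*\frac12\Delta p_{r/2}$, we get $\|\partial_r^2p_r\|_1\le2d/r^2$. Hence $|\phi''|\le2d/s$, and

$$\phi(s)\le2\phi(0)-\phi(-s)+2ds\le2\phi(0)+2ds.$$

This proves (4.5).

Next, $p_j(\cdot-y)\le2^{d/2}e^{|y-z|^2/(2j)}p_{2j}(\cdot-z)\le e^{D/2}p_{2j}(\cdot-z)$. By (2.4), and (4.5) with $s=2j$,

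$$G(t,y)\le j+P_jG(t+j,y)\le j+e^{D/2}(8+16dj)\le25De^{D/2}\le25e^D.\qquad\square$$

The third lemma says that Brownian motion does not move unusually fast just before it first enters a space-time set. This is false for general stopping times, which can wait for a large increment. It is what removes the dependence on $T$ in (1.5).

**Lemma 4.4** *Let $S_1,\dots,S_N\subset\mathbb R^d$ be Borel sets with $S_N=\mathbb R^d$, and let $\tau=\min\{n\ge1:X_n\in S_n\}$. Put $X_t=x$ for $t\le0$. Then for all integers $j\ge1$,*

$$\|X_\tau-X_{\tau-j}\|_{L^6}\le C\sqrt{dj},$$

*where $C$ is an absolute constant.*

Proof. For an integer $r\ge1$ and $b\in\{0,r,2r,\dots\}$, put

$$\Xi(r,b)=\max_{0\le s\le3r}\Big|X_b-X_{b-s}-\frac sr(X_b-X_{b-r})\Big|.$$

Doob's inequality gives $\|\Xi(r,b)\|_{L^6}\le C\sqrt{dr}$.

Adding an affine function to the path does not change $\Xi(r,b)$. So for $b\ge3r$ it is a function of the Brownian bridge over $[b-3r,b]$, and is independent of the path outside $(b-3r,b)$. In particular it is independent of the event

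$$H_b=\{\tau>b-3r\}\cap\{X_n\in S_n\text{ for some }n\le N\text{ with }b\le n<b+r\}.$$

We have

$$\{b\le\tau<b+r\}\subset H_b\subset\{b-3r<\tau<b+r\},$$

and hence $\sum_{b\ge3r}P(H_b)\le4$. Treating $b=0,r,2r$ separately, we obtain

$$E\big[\Xi(r,r\lfloor\tau/r\rfloor)^6\big]\le7\sup_bE[\Xi(r,b)^6]\le C(dr)^3.\tag{4.6}$$

For $i\ge0$ put

$$b_i=2^i\lfloor\tau/2^i\rfloor,\qquad U_i=X_{b_i}-X_{b_i-2^i},\qquad \Xi_i=\Xi(2^i,b_i).$$

Either $b_{i+1}=b_i$ or $b_{i+1}=b_i-2^i$. Taking $s=2\cdot2^i$ in the first case and $s=3\cdot2^i$ in the second gives $|U_{i+1}-2U_i|\le\Xi_i$. Also $U_i=0$ when $2^i>N$. So by (4.6),

$$\|U_i\|_{L^6}\le\sum_{l\ge i}2^{i-l-1}\|\Xi_l\|_{L^6}\le C\sqrt{d\,2^i}.\tag{4.7}$$

Choose $i$ with $2^i\le j<2^{i+1}$. Then $0<b_i-(\tau-j)<2^{i+1}$. Moreover $b_0=\tau$, and $X_{b_l}-X_{b_{l+1}}$ equals 0 or $U_l$. Therefore

$$|X_\tau-X_{\tau-j}|\le\sum_{l<i}|U_l|+2|U_i|+\Xi_i.$$

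The lemma follows from (4.6) and (4.7). □

**Proof of Theorem 4.1.** We bound the loss $u(0,x)-Y^\sigma(0,x)$ in two ways, with two choices of $\beta$. Note that $\beta=0$ gives $\sigma=0$, with loss $G(0,x)\le T$.

*(a) The bound $C\kappa^{-2}\log(1+\kappa^2T)$.* Put $s=\kappa^2T$. If $s\le1$ or $G(0,x)=0$, take $\beta=0$. Otherwise apply Lemma 4.2 with $\tau=\inf\{t:G_t=0\}$ and $a_t\equiv2\log(1+s)$. Then $\Lambda_\tau=0$, $M=a_0$ and $\hat G\le(s+2)/\kappa^2$. The loss is at most

$$\frac1{\kappa^2}\Big[\frac{(1+2s)(s+2)}{(1+s)^2}+1+2\log(1+s)\Big]\le\frac{C\log(1+s)}{\kappa^2}.$$

*(b) The bound $Cd/\kappa^2$.* If $\kappa^2T\le32d$, take $\beta=0$. Otherwise let $N=\lfloor\kappa^2T/(32d)\rfloor$ and take $T/N$ as the unit of time. By scaling we may assume

$$T=N,\qquad 32d\le\kappa^2\le64d,$$

and it suffices to bound the loss by an absolute constant.

For $1\le n\le N$ let $A_n=\{y:G(n,y)\le4\}$. Partition $\mathbb R^d$ into unit lattice cubes $Q$. Let $S_n$ be the union of those sets $A_n\cap Q$ whose volume is at least $8^{-d}$. Then $S_N=\mathbb R^d$. Let $\tau=\min\{n\ge1:X_n\in S_n\}$. For $0\le n<N$ define

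$$D_n=\inf\Big\{dj+\frac{|X_n-z|^2}j:\ j\in\{1,\dots,N-n\},\ z\in S_{n+j}\Big\}\ \ge d,$$

and put $a_t=8D_n$ for $t\in[n,n+1)$. We estimate the terms of (4.1) in turn.

*Step 1: the term $E[\Lambda_\tau]$.* Let $t<N-1$ and $n=\lfloor t\rfloor+2$. On $\{G_t=0\}$ we have $E[G_n\mid\mathcal H_t]\le2$, so $P(X_n\in A_n\mid\mathcal H_t)\ge1/2$.

For a one-dimensional Gaussian density of variance at least 1, the suprema over the unit lattice intervals sum to at most $1+2/\sqrt{2\pi}<2$. Hence

$$P(X_n\in A_n\setminus S_n\mid\mathcal H_t)\le8^{-d}2^d\le\tfrac14.$$

Thus $P(X_n\in S_n\mid\mathcal H_t)\ge1/4$ on $\{G_t=0\}$, and

$$P(t<\tau,\ G_t=0)\le4P(t<\tau\le t+2).$$

This inequality is trivially true for $t\ge N-1$ as well. Integrate it over $t$, and use $\bar\eta\le1_{\{G=0\}}$ and $G_\tau\le4$. We get $E[\Lambda_\tau]\le12$.

*Step 2: the terms containing $\hat G$.* Let $z\in S_{n+j}$. The cube containing $z$ has diameter $\sqrt d$ and meets $S_{n+j}$ in volume at least $8^{-d}$. So on $\{\tau>n\}$,

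$$E[e^{-(\tau-n)}\mid\mathcal H_n]\ge e^{-j}\,8^{-d}(2\pi j)^{-d/2}e^{-(|X_n-z|^2+d)/j}\ge e^{-6(dj+|X_n-z|^2/j)}.$$

Optimising over $(j,z)$ and summing over $n$ gives

$$E\Big[\sum_{n<\tau}e^{-6D_n}\Big]\le E\Big[\sum_{n<\tau}e^{-(\tau-n)}\Big]\le1.\tag{4.8}$$

By Lemma 4.3, $G_n\le25e^{D_n}$. Hence $E[\hat G_t\mid\mathcal H_n]\le27e^{D_n}$ for $t\in[n,n+1)$. In particular $e^{-a_0}\hat G_0\le27$. By (4.8) and $D_n\ge d$,

$$2\kappa^2E\Big[\int_0^\tau e^{-a_t}\hat G_t\,dt\Big]\le54\kappa^2E\Big[\sum_{n<\tau}e^{-7D_n}\Big]\le54\kappa^2e^{-d}\le C.$$

*Step 3: the term $E[M]$.* Put $\xi_j=|X_\tau-X_{\tau-j}|^2/j$. Since $X_\tau\in S_\tau$, we have $D_{\tau-j}\le dj+\xi_j$ for $1\le j\le\tau$. Using $\kappa^2\ge32d$,

$$M\le\max_{1\le j\le\tau}\{8(dj+\xi_j)-16d(j-1)\}\le16d+8\sum_{j\ge1}(\xi_j-dj)^+.$$

Now $(\xi_j-dj)^+\le\xi_j^3/(dj)^2$, and Lemma 4.4 gives $E[\xi_j^3]\le Cd^3$. So $E[M]\le Cd$, and $(1+E[M])/\kappa^2\le C$.

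This proves (b). The better of the two choices of $\beta$ gives the theorem. □

Theorem 3.1 with $\delta=\frac12$ and Theorem 4.1 together prove (1.5).

## 5 Extension to convex drivers of arbitrary growth

Since $\Gamma\to0$ as $\kappa\to\infty$, one may ask whether a sufficiently steep driver restores (1.4). Let $g:\mathbb R^m\to\mathbb R$ be any convex function with $g(0)=0$. Backward equations with superquadratic drivers can be ill posed [DHB]. In this section we therefore take the dual formula (2.1) as the *definition* of $Y^\sigma(0,x)$, and define $v_g$ by (1.2).

As before, $u$ is the solution of the obstacle problem. By (2.5) and $g^*\ge0$, we still have $v_g(x)\le u(0,x)$.

**Theorem 5.1** *Let $g$ be convex with $g(0)=0$, and let $v_g$ be defined by (1.2) and (2.1).*

*(i) If $\limsup_{|z|\to\infty}g(z)/|z|^2=\infty$, then $v_g(x)=u(0,x)$ for all $F\in\mathcal C$ and all $x$.*

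*(ii) Otherwise, for each $\delta\in(0,1)$ there is $F\in\mathcal C$ with $0\le F\le1$, $u(0,0)\ge1-\delta$ and $v_g(0)\le\delta$.*

Proof. (i) There are vectors $\vartheta_n$, $n\ge1$, with $|\vartheta_n|\to\infty$ and $g^*(\vartheta_n)/|\vartheta_n|^2\to0$. Indeed, if there were none, then $g^*(\vartheta)\ge c_1|\vartheta|^2-c_2$ for some $c_1,c_2>0$, and $g$ would grow at most quadratically. Choose also $\vartheta_0\in\partial g(0)$, so that $g^*(\vartheta_0)=0$.

Let $\tau$ be a stopping time of $W$ with finitely many values $t_1<\dots<t_N<T$. By uniform continuity of $F$, $u(0,x)$ is the supremum of $E[F(\tau,X_\tau)]$ over such times. Fix $L>0$ and put $\varepsilon=4L^2/|\vartheta_n|^2$. For large $n$, the intervals $[t_i,t_i+\varepsilon]$ are disjoint and lie in $[0,T]$.

Let $\theta=\vartheta_n$ on $[\tau,\tau+\varepsilon)$ and $\theta=\vartheta_0$ elsewhere. Put

$$V_i=\frac{\vartheta_n\cdot(B_{t_i+\varepsilon}-B_{t_i})}{|\vartheta_n|\sqrt\varepsilon}.$$

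Let $\sigma\in\mathcal S$ be the first $t_i+\varepsilon$ with $V_i\ge L$, or $T$ if there is none.

Under $P^\theta$ and given $W$, each $V_i$ is Gaussian with variance 1. Its mean is $2L$ if $t_i=\tau$, and is at most $|\vartheta_0|\sqrt\varepsilon$ otherwise. Hence

$$\limsup_{n\to\infty}P^\theta(\sigma\ne\tau+\varepsilon)\le Ne^{-L^2/2}.$$

The penalty in (2.1) is at most $\varepsilon g^*(\vartheta_n)$, which tends to 0. Letting $n\to\infty$ and then $L\to\infty$ gives $v_g(x)\ge E[F(\tau,X_\tau)]$. This proves (i).

(ii) By continuity of $g$ and the growth assumption, there is $\gamma>0$ with $g(z)\le\frac\delta{2T}+\frac\gamma2|z|^2$ for all $z$. Thus $g^*(\vartheta)\ge\frac{|\vartheta|^2}{2\gamma}-\frac\delta{2T}$. Since $\frac12E^\theta[\int_0^\sigma|\theta|^2dt]=E^\theta[\log\mathcal E_\sigma]$, Jensen's inequality gives

$$Y^\sigma(0,0)\le\frac\delta2+\frac1\gamma\log E\big[e^{\gamma F(\sigma,W_\sigma)}\big]\le\frac\delta2+\frac1\gamma\log\sup_{t\le T}E\big[e^{\gamma F(t,W_t)}\big].\tag{5.1}$$

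The last step uses the independence of $\sigma$ and $W$ under $P$.

Choose $r>0$ so small that $W^1$ reaches $r$ before $T$ with probability at least $1-\delta/2$. The density of $W_t^1$ near $r$ is bounded uniformly in $t$. So there is an open interval $I$ containing $r$ with $\sup_tP(W_t^1\in I)\le\frac12\gamma\delta e^{-\gamma}$.

Take $F(t,x)=\varphi(x_1)\chi(x)$, where $\varphi\in C_c^\infty(I)$ and $\chi\in C_c^\infty(\mathbb R^d)$ have values in $[0,1]$ and $\varphi(r)=1$. Then (5.1) gives $v_g(0)\le\delta$. If $\chi=1$ on a large enough ball, stopping when $W^1$ reaches $r$ gives $u(0,0)\ge1-\delta$. □
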